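# Slope and Phase Gap of the Optimal Turn-On Thresholds for Many Sleeping Servers with MMPP Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The queue thresholds at which sleeping servers should be turned on are usually found numerically. For Markov-modulated Poisson process (MMPP) traffic, Jiang, Krishnamachari, Zhou and Niu observed in this way that the thresholds are almost linear in the number $W$ of active servers, with a constant gap between arrival phases. We prove asymptotic forms of both observations and identify the lines. The setting has an infinite buffer, exponential service, fixed traffic, many available servers, and a discounted cost under which a start-up can pay for itself. The optimal threshold is the ceiling of an affine function of $W$ plus an error that vanishes as $W$ grows. The slope is explicit and does not depend on the traffic. When each job occupies one server, the intercept is also explicit. When the servers pool their capacity, it involves one further number per phase, which also bounds the turn-off thresholds for large $W$. With pooling and slowly switching ON–OFF traffic, it can be optimal to wake servers earlier in the OFF phase for all large $W$.

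## I. Introduction

Base stations and data centers save *energy* by putting unneeded servers to sleep. Waking a server has a cost, so the operator lets a queue build up first and pays in *delay*. With many servers and *bursty* traffic, a sleeping mechanism needs one turn-on threshold for each number of active servers and each traffic phase. A computed table of these thresholds says little about how they depend on the costs and the traffic.

Jiang *et al.* [1] computed such a table for 15 servers and an interrupted Poisson process (IPP), and reported four regularities:

- The turn-on thresholds lie close to straight lines.
- Beyond the first server, the gap between the ON and OFF phases is constant.
- Beyond the first server, the ON phase has the lower thresholds.
- Servers are turned off only at short queues, and then quickly.

This letter asks what the lines are, what sets the gap, and whether the busier phase must have the lower line.

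### A. Related Work and Main Contributions

Threshold control of one removable server with Poisson arrivals is classical; see Heyman [2]. Monotone hysteretic policies for several service levels are studied by Lu and Serfozo [3], Hipp and Holzbaur [4], and Kitaev and Serfozo [5], and control limits for the M/M/S queue by Szarkowicz and Knowles [6]. Bursty traffic is considered by Wu *et al.* [7] and Leng *et al.* [8] for one server, and in [1] for several. The multiple-server results concern the form of the policy, and the thresholds or optimal policies are then computed numerically [1], [9], [10].

Maccio and Down [11] study a limit in which the load grows with the number of servers. Rutten and Mukherjee [12] give competitive algorithms for a fluid model with the same three costs as ours. Kumar, Lewis and Topaloglu [13] study how the optimal service rate depends on the MMPP phase when switching is free. We know of no earlier formula for the slope or the phase gap.

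Our results hold for an infinite buffer, discounted cost, condition (4) below, and sufficiently many servers for the given traffic. They cover both the pooled service model of [1] and the usual model with one server per job.

- Theorem 1 places every turn-on threshold within a bounded distance of an explicit line, and shows that shutdown is late and rapid.
- Theorem 2, the main result, determines the turn-on thresholds up to a vanishing error before rounding, as $W$ grows.
- Theorem 3 relates the one non-explicit term, which occurs only with pooling, to the turn-off thresholds.
- Theorem 4 shows that, with pooling, the order of the two IPP phases can be reversed.

Two familiar ideas are used. A fluid model gives the leading term of a value function [14], and the marginal value of capacity solves an obstacle problem [15]. The difficulty is precision: near a threshold the value function has order $W$, while one more job changes the marginal value of a server by only order $1/W$. We do not use the monotonicity theorem of [1] or convexity of the value function, and we make no claim of threshold structure at small $W$.

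## II. System Model and Problem Formulation

There are $M$ servers and one queue with an infinite buffer. The observed phase $S\in\{1,\dots,N\}$ is a Markov chain with irreducible generator $R$, exit rates $\sigma_S$ and stationary law $\pi$. Jobs arrive at rate $\lambda_S$ in phase $S$. Write $\boldsymbol\lambda$ for the vector of these rates and $\lambda_*$ for the largest.

In state $(S,Q,W)$ there are $Q$ jobs and $W$ active servers. A parameter $\varepsilon$ selects the service model:

- **Pooled servers** ($\varepsilon=0$), as in [1]: jobs depart at rate $\mu W$ whenever $Q>0$.
- **One server per job** ($\varepsilon=1$): jobs depart at rate $\mu\min(Q,W)$.

Throughout, $X=Q-\varepsilon W$. The number of busy servers is $Y=W$ if $X\ge1$, and $Y=\varepsilon Q$ if $X\le0$.

An action $a\in\{0,\dots,M\}$ instantly sets the number of active servers. The objective is to minimize

$$
\mathbb E\Big[\int_0^\infty e^{-\alpha t}\big(\omega Q(t)+cW(t)\big)\,dt+K\sum_k e^{-\alpha t_k}\Big],\tag{1}
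$$

where the $t_k$ are the times of individual server start-ups and $\alpha,\omega,c,K>0$. Let $V_W(S,Q)$ be the optimal cost, and define

$$
A_Wy(S,Q)=\lambda_S[y(S,Q+1)-y(S,Q)]+\mu Y[y(S,Q-1)-y(S,Q)]+(R-\alpha)y(S,Q).\tag{2}
$$

The rates are bounded and the costs grow linearly. By the standard theory [16], $V$ is the limit of value iteration and the unique solution of at most linear growth of

$$
V_W=\min_a\big\{K(a-W)^++V_a+r\Delta\,(\omega Q+ca+A_aV_a)\big\},\tag{3}
$$

and the minimizers are the optimal actions. Here $\Delta$ is a sufficiently small slot length and $r=1/(1+\alpha\Delta)$. For $\varepsilon=0$, this is the slotted recursion of [1] with an infinite buffer and per-slot costs $r\Delta\omega$ and $r\Delta c$.

We assume that a permanently busy server repays its costs:

$$
\alpha c+\alpha^2K<\mu\omega.\tag{4}
$$

Put

$$
h=\frac{\mu\omega-\alpha c}{\mu+\varepsilon\alpha},\qquad
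\varphi(t)=h\int_0^te^{-\alpha s}ds,\qquad
\Phi(t)=h\int_0^t(\varepsilon+\mu s)e^{-\alpha s}ds.\tag{5}
$$

Condition (4) says that $\Phi(\infty)>K$. The **payback horizon** $\tau$ is the unique solution of $\Phi(\tau)=K$. It does not depend on the traffic. Direct calculation gives

$$
\varphi'+\alpha\varphi=h,\qquad \Phi'+\alpha\Phi=\mu\varphi+\varepsilon h,\qquad |\Phi''|\le\mu\omega.\tag{6}
$$

Next we subtract the cost of processing the jobs. Let $\kappa=(c+\varepsilon\omega)/(\mu+\varepsilon\alpha)$ and

$$
\tilde V_W(S,Q)=V_W(S,Q)-\kappa\big(Q+((\alpha-R)^{-1}\boldsymbol\lambda)_S\big),\qquad \ell=hX^++c(W-Y).\tag{7}
$$

Since $Q=X^++\varepsilon Y$, we have $\omega Q+cW+A_WV_W=\ell+A_W\tilde V_W$. Thus $\tilde V\ge0$ is the optimal cost for the running cost $\ell$, with the same optimal actions. For pooled servers define

$$
u_S=\min_{Q,W}\tilde V_W(S,Q),\qquad d=(\alpha-R)u/h.\tag{8}
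$$

The minimum exists because $\tilde V\to\infty$ as $Q\to\infty$. For $\varepsilon=1$ set $u=d=0$.

**Constants.** All constants, including $C$, $W_0$ and those in $O(\cdot)$, are independent of $M$ and of the state. They may depend on the other parameters, and $C$ may change from line to line. For pooled servers they are uniform over $0<\alpha\le\alpha_0$, for any $\alpha_0$ satisfying (4). We assume $M\ge M_0$, a constant fixed in the Appendix.

## III. Optimal Threshold Structure

Let $v_W=\tilde V_W-u\ge0$ and define

$$
D_W=v_W-v_{W+1},\qquad \delta_W(S,Q)=v_W(S,Q)-v_W(S,Q-1),\qquad H_W=\ell-hd_S+A_Wv_W.\tag{9}
$$

Here $D_W$ is the value of one more server, and $H_W$ measures the loss from keeping $W$ servers for one more slot. Equation (3) and the triangle inequality for the switching cost give the following facts at each $(S,Q)$.

- **(F1)** $H_W\ge0$ and $0\le D_W\le K$. An action $a$ is optimal at $W$ if and only if $H_a=0$ and $v_W=K(a-W)^++v_a$. In that case $\delta_W\ge\delta_a$.
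- **(F2)** If $a>W$ is optimal, then $D_j=K$ for $W\le j<a$. If $a<W$ is optimal, then $D_j=0$ for $a\le j<W$.
- **(F3)** If $D_W=K$, then every optimal action at $W+1$ exceeds $W$ and is optimal at $W$.

Subtracting the definitions of $H_W$ and $H_{W+1}$ gives

$$
H_W-H_{W+1}=A_WD_W+\mu\delta_{W+1}+\varepsilon h=A_{W+1}D_W+\mu\delta_W+\varepsilon h\qquad(X\ge1),\tag{10}
$$

$$
H_W-H_{W+1}=A_WD_W-c\qquad(X\le0).\tag{11}
$$

The **turn-on threshold** $T_W(S)$ is the least $Q$ at which some optimal action exceeds $W$. Equivalently, it is the least $Q$ with $D_W(S,Q)=K$.

**Theorem 1.** *Assume (4) and $M\ge M_0$. In both service models:*

1. *For $0\le W<M$, no optimal action turns on a server if $Q<(\varepsilon+\mu\tau)W-C$, and every optimal action does so if $Q>(\varepsilon+\mu\tau)W+C$.*
2. *An optimal action turns off a busy server only if $Q\le C$.*
3. *After an optimal action, either no active server is idle or at most $C$ servers are active.*

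*Proof.* Part 1 follows from Lemma 4 (Appendix). Its lower bound is vacuous for bounded $W$ once $C$ is large. Part 2 is Lemma 3(iv).

For part 3, let $W<M$ be large. Lemma 4 gives $D_W\le C/W$ wherever $X\le1$. We show by induction on $Q$ that

$$
H_{W+1}>0\quad\text{and}\quad D_W=0\qquad\text{wherever }X\le0.\tag{12}
$$

If $Q=0$ or $D_W(S,Q-1)=0$, then $A_WD_W\le(\lambda_S+\sigma_S)C/W<c$. Hence $H_{W+1}>0$ by (11). Turning on is not optimal at $W+1$ by part 1, so the optimal action turns off a server, and $D_W(S,Q)=0$. This proves (12).

The action $W+1$ leaves a server idle exactly when $X\le0$, so part 3 follows from (F1). ∎

Let $\Lambda_S=\big(\int_0^\tau e^{Rs}\boldsymbol\lambda\,ds\big)_S$ be the expected number of arrivals within the payback horizon, starting in phase $S$. Define

$$
\boxed{\ \theta_W(S)=(\varepsilon+\mu\tau)\Big(W+\frac12\Big)-\frac{1-\alpha\tau}{2}-\Lambda_S+(e^{R\tau}d)_S\ }\tag{13}
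$$

Set $\beta=1$ if $\varepsilon=0$, and $\beta=\min(\alpha/\mu,1/2)$ if $\varepsilon=1$.

**Theorem 2.** *Assume (4). There are constants $W_0$ and $C$ such that, for $W_0\le W<M$ and every phase $S$,*

$$
\big\lceil\theta_W(S)-CW^{-\beta}\big\rceil\le T_W(S)\le\big\lceil\theta_W(S)+CW^{-\beta}\big\rceil.\tag{14}
$$

*Moreover, every optimal action turns on a server when $Q>T_W(S)$.*

Thus $T_W(S)=\lceil\theta_W(S)\rceil$ exactly, unless $\theta_W(S)$ is within $CW^{-\beta}$ of an integer. The lines of different phases are parallel. Apart from a fixed offset, a server is turned on when the backlog forecast $\tau$ time units ahead exceeds the expected value of $d$ at that time. For $\varepsilon=1$ we have $d=0$, so (13) is fully explicit.

*Proof.* Fix $S$ and write $T=T_W(S)$. Lemma 4 provides a level $\bar Q=T+O(1)$ with $H_W>0$ for $Q\ge\bar Q$. Lemma 6 shows that, for $T-1\le Q\le\bar Q$,

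$$
\mu W\,(D_W(Q)-K)=\Phi'(\tau)\,(Q-\theta_W)-P_W(Q)+P_{W+1}(Q)+O(W^{-\beta}).\tag{15}
$$

Here $P_w(Q)=\sum_{\varepsilon w+x_0<q\le Q}H_w(S,q)\ge0$, with a constant $x_0$ defined in the Appendix. On the levels in this sum, Lemma 3(iv) shows that shutdown is never optimal, and that $H_w=0$ unless $w<M$ and $D_w=K$.

**Threshold form.** Suppose that $H_W(Q)=0$ for some $Q>T$, and take the least such $Q$. Then $Q<\bar Q$. Subtracting (15) at $Q-1$ from (15) at $Q$ gives, for large $W$,

$$
\mu W\,(D_W(Q)-D_W(Q-1))\ge\Phi'(\tau)-CW^{-\beta}>0.
$$

Hence $D_W(Q-1)<K$. It follows that $Q-1\ne T$ and $H_W(Q-1)=0$, contradicting minimality. So $H_W>0$ above $T$, and every optimal action there turns on a server.

**Upper bound.** At $Q=T-1$, the left side of (15) is negative and $P_W=0$. Hence $T-1<\theta_W+CW^{-\beta}$.

**Lower bound.** We use downward induction on $W$. If $W+1=M$ or $T_{W+1}>T$, then $P_{W+1}(T)=0$, and (15) at $Q=T$ gives $T\ge\theta_W-CW^{-\beta}$. Otherwise, with the same $C$,

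$$
T\ge T_{W+1}\ge\theta_{W+1}-C(W+1)^{-\beta}\ge\theta_W-CW^{-\beta}.
$$

This proves (14). ∎

For pooled servers, the vector $d$ also governs shutdown. It may depend on $M$, but $0\le d_S\le C$ by Lemma 1.

**Theorem 3.** *Assume (4), $M\ge M_0$ and $\varepsilon=0$.*

1. *If $W\ge W_0$, an optimal action turns off a server only if $Q\le d_S+C/W$.*
2. *For Poisson traffic ($N=1$) and $Q<d$, every optimal action keeps at most $C/(d-Q)$ servers active.*

With Poisson traffic and $d$ bounded away from the integers, a large group of servers therefore stays on until the queue falls below $d$. All but boundedly many are then turned off in one step.

*Proof.* For part 1, suppose $Q>d_S$ and $a<W$ is optimal. Lemma 3(iv) gives $\delta_a\le0$ and $Q\le L$. Lemmas 1 and 5 give $v_a(S,Q)=v_W(S,Q)\le C/W$. Since $v\ge0$,

$$
0=H_a\ge h(Q-d_S)-(\lambda_S+\sigma_S+\alpha)v_a(S,Q)\ge h(Q-d_S)-C/W.
$$

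For part 2 we use induction on $Q$. Since $d\le C$, a constant bound on $a$ is also a bound of the stated form. The case $Q=0$ therefore follows from Theorem 1.

Let $a$ be optimal at $1\le Q<d$. We may assume that $a$ is large and exceeds every optimal action at $Q-1$. Then $D_{a-1}(Q-1)=0$. Equation (10) and Lemma 4 give

$$
0\le H_{a-1}-H_a\le\lambda D_{a-1}(Q+1)+\mu\delta_a\le C/a^2+\mu\delta_a.
$$

On the other hand, $H_a=0$ and Lemma 3(i) give

$$
\mu a\delta_a\le h(Q-d)+\lambda\delta_a(Q+1)\le h(Q-d)+C/a.
$$

Together these yield $h(d-Q)\le C/a$. ∎

Finally, consider an IPP with arrival rate $\lambda>0$ in the ON phase (index 1) and no arrivals in the OFF phase (index 0). Put $\sigma=\sigma_0+\sigma_1$.

**Theorem 4.** *Assume (4) and $M\ge M_0$. The gap between the two lines is*

$$
\Gamma=\theta_W(0)-\theta_W(1)=\lambda\,\frac{1-e^{-\sigma\tau}}{\sigma}-e^{-\sigma\tau}(d_1-d_0).\tag{16}
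$$

*It is positive if $\varepsilon=1$. For $\varepsilon=0$ and $\rho=\lambda/\mu<1$, put*

$$
\tau_0=\sqrt{2K/(\mu\omega)},\qquad \xi=\min\big\{\mu\tau_0\sqrt{\rho(1-\rho)},\ c(1-\rho)/\omega\big\}.
$$

*As $\alpha,\sigma\to0$ with $\pi$ and the other parameters fixed, uniformly in $M$,*

$$
-\frac{\rho}{1-\rho}-o(1)\le\Gamma-(\lambda\tau_0-\xi)\le\frac12+o(1).\tag{17}
$$

When the first term defines $\xi$, we have $\lambda\tau_0-\xi=\mu\tau_0\sqrt\rho\,(\sqrt\rho-\sqrt{1-\rho})$. For fixed $\rho$ and large $\mu\tau_0$ in this regime, the ON line is the lower one if $\rho>1/2$, and the OFF line is the lower one if $\rho<1/2$.

*Proof.* Formula (16) follows from (13), since $e^{Rt}$ multiplies the difference of the two coordinates by $e^{-\sigma t}$. For (17), note that $h\to\omega$ and $\tau\to\tau_0$. It suffices to show that $d_0\to0$ and

$$
\xi-\tfrac12-o(1)\le d_1\le\xi+\frac{\rho}{1-\rho}+o(1).
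$$

Lemma 1 and (19) give $v\le C(1+Q^2)$, with a constant that depends on $R$ only through $\pi$.

**OFF phase.** Sleeping with an empty queue until the phase ends gives $u_0\le\sigma_0(u_1+C)/(\alpha+\sigma_0)$. Hence $0\le hd_0\le C\sigma_0$.

**ON phase, upper bound.** Put $\gamma=\alpha+\sigma_1$, so that $hd_1=\gamma u_1-\sigma_1u_0$. Start empty and use one server until the phase ends. Either keep it always on, or turn it on at $n$ jobs and off at zero.

In both cases the queue has bounded second moments. Hence $u_1\le J+\sigma_1(u_0+C)/\gamma$, where $J$ is the $\gamma$-discounted cost of that rule under Poisson traffic with running cost $\ell$. As $\gamma\to0$, $\gamma J$ tends to the long-run average cost. For the two rules this is, respectively [2],

$$
\frac{\omega\rho}{1-\rho}+c(1-\rho)\qquad\text{and}\qquad\frac{\omega\rho}{1-\rho}+\frac{\omega(n-1)}2+\frac{K\lambda(1-\rho)}n.
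$$

Taking $n=\lceil\mu\tau_0\sqrt{\rho(1-\rho)}\rceil$ gives the upper bound on $d_1$.

**ON phase, lower bound.** Since $d_1\ge0$, we may assume $k=\xi-\frac12>0$. Define

$$
y_0(Q)=\frac h\lambda\sum_{q=0}^{Q-1}(k-q)^+,\qquad y_W(Q)=-\frac h{\mu-\lambda}\sum_{q=1}^{Q}(k-q)^+\quad(W\ge1).
$$

Because $\sum_{q\ge0}(k-q)^+\le\xi^2/2$ and $h\le\omega$,

$$
0\le y_0-y_W\le \frac{h\xi^2}{2\lambda(1-\rho)}\le K.
$$

Thus $|y|\le K$ and $y_W\le K(a-W)^++y_a$.

Let $\mathcal L_W$ be the generator of the queue under Poisson traffic. If $W=0$ or $Q\ge1$, then $\ell+\mathcal L_Wy_W\ge hQ+h(k-Q)^+\ge hk$. Otherwise it is at least $c-hk\rho/(1-\rho)\ge hk$.

By Dynkin's formula, every policy from every initial state incurs expected discounted cost at least $hk/\gamma-2K$ before the ON phase ends. Therefore $u_1\ge hk/\gamma-2K+\sigma_1u_0/\gamma$, that is, $d_1\ge k-2K\gamma/h$. ∎

## IV. Numerical Results

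The numbers below are evaluations of the formulas; no decision process was solved numerically. The parameters of [1] correspond to $\mu=8.333$, $\alpha=0.1001$, $\omega=20.02$, $c=250.25$, $K=200$, $\lambda=5$, $\sigma_1=0.5$ and $\sigma_0=0.25$, with time in seconds.

| Service model | Horizon $\tau$ | Slope (jobs per server) | Gap $\Gamma$ (jobs) |
|---|---|---|---|
| Pooled | 1.78 s | 14.85 | $4.91-0.26\,(d_1-d_0)$ |
| One server per job | 1.67 s | 14.89 | $4.76$ |

We have not estimated $W_0$, so Theorem 2 does not certify individual thresholds for the 15-server, finite-buffer instance of [1]. For one server per job, the proved convergence is also slow at these parameters, since $\alpha/\mu\approx0.012$.

For a reversal, take pooled servers with $\lambda=1$, $\mu=5$, $\omega=1$, $K=250$ and $c=25$. Then $\tau_0=10$ and $\xi=20$, so (17) gives $-10.25-o(1)\le\Gamma\le-9.5+o(1)$. For small $\alpha$ and $\sigma$ and all large $W<M$, the OFF threshold is at least nine jobs *below* the ON threshold. Intuitively, clearing the backlog during an ON phase restarts a costly cycle of sleeping and waking, while clearing it during an OFF phase does not.

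## V. Conclusions

For fixed MMPP traffic, an infinite buffer and discounted costs satisfying (4), the optimal turn-on thresholds of many servers approach rounded parallel lines. One payback horizon determines their slope and how far ahead the traffic must be forecast. The near-linearity, constant gap and late, rapid shutdown reported in [1] thus hold asymptotically for every irreducible MMPP. The reported order of the two IPP phases holds for the limiting lines with one server per job, but can be reversed with pooling.

## Appendix

We use the **maximum principle**: $A_Wy\le0$ at a nonnegative maximum of $y$.

We also use the following **comparison principle**. Let $\psi$ have at most linear growth, with $\psi_W\ge\psi_a$ whenever $a$ is optimal at $W$. Suppose that $\psi\ge0$ on a set of states, and that $A_a\psi_a\le0$ outside this set wherever $H_a=0$. Then $\psi\ge0$ everywhere. Indeed, under an optimal policy $e^{-\alpha t}\psi$ is a supermartingale until the set is reached.

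Put $a_0=\max(1,\lceil2\lambda_*/\mu\rceil)$. Lemmas 1 and 2 need only $M\ge a_0$. Their constants determine $L$ and $B$ below, and we take $M_0=\max(a_0,(B+3)^2)$ and $W_0\ge M_0$. Theorem 1 uses only Lemmas 1–4, so it is available in Lemmas 5 and 6. Vector norms are maximum norms over phases.

**Lemma 1 (Bounded normalization).** *We have $0\le d_S\le C$, and $v_W(S,Q)\le C$ whenever $X\le0$. For $\varepsilon=0$, there is $q_S\le d_S$ with $v_M(S,q_S)=0$. The constants depend on $R$ only through $\pi$.*

*Proof.* An M/M/1 queue with load at most $1/2$, started empty, has mean length at most 1. For $\varepsilon=1$ and $X\le0$, the policy $a=\min(Q,M)$ therefore gives $v\le(K\lambda_*+h)/\alpha$.

Let $\varepsilon=0$ and $m_S=\tilde V_M(S,0)$. Keeping $a_0$ servers on gives $u_S\le m_S\le(h+ca_0)/\alpha$.

The minimum in (8) is attained at $W=M$ and some $Q=q_S$. An optimal action $a$ there has $v_a=H_a=0$, and $A_av_a\ge0$ because $v\ge0$. Hence $hq_S\le\ell\le hd_S$. Also $h\,\pi d=\alpha\,\pi u\le h+ca_0$. It follows that $0\le q_S\le d_S\le C$.

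Value iteration shows that $V$ is nondecreasing in $Q$, so the increments of $\tilde V$ are at least $-\kappa$. In particular, $m_S\le u_S+\kappa q_S$. If $\hat a_S$ is optimal at $(S,0,M)$, then

$$
0=H_{\hat a_S}(S,0)\ge c\hat a_S-\kappa\lambda_S+((R-\alpha)m)_S.
$$

Averaging with $\pi$ gives $\hat a_S\le C$. Finally, $\tilde V_W(S,0)\le K\hat a_S+m_S\le u_S+C$. ∎

Define the fluid cost

$$
F(Q,W)=\max_{0\le s\le\tau}\{\varphi(s)Q-\Phi(s)W\}.\tag{18}
$$

The expression in braces has derivative $he^{-\alpha s}(X-\mu sW)$. Thus $F=0$ for $X\le0$. For $X>0$ the maximizer is $s=\min(\tau,X/(\mu W))$, read as $\tau$ if $W=0$. The slopes of $F$ lie in $[0,\varphi(\tau)]$ in $Q$ and in $[-K,0]$ in $W$.

Put $f(t)=\int_0^t\varphi$. Then $\varphi+\alpha f=ht$ and $\Phi=(\varepsilon+\mu t)\varphi-\mu f$. Hence, for $X\ge0$ and $W>0$, maximizing over all $s\ge0$ in (18) gives $\mu Wf(X/(\mu W))$. Let $Q_1=\lfloor(\varepsilon+\mu\tau)M+\sqrt M\rfloor$.

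**Lemma 2 (Fluid approximation).** *If $Q\le Q_1+1$, then $|v_W(S,Q)-F(Q,W)|\le C$.*

*Proof.* **Lower bound.** Let $d_*=\max_Sd_S$ and $y_W(Q)=F(Q-d_*,W)$. Suppose $x=X-d_*>0$, and let $s$ be the maximizer defining $y$. By (6),

$$
\ell-hd_S+A_Wy_W\ge hx-\mu W\varphi(s)-\alpha y_W=he^{-\alpha s}(x-\mu sW)\ge0.
$$

For $x\le0$ we have $y=0\le v$. Also $y_W\le K(a-W)^++y_a$. The comparison principle, applied to $v-y$, gives $v\ge y\ge F-C$.

**Upper bound.** For $a\ge a_0$, put $x=Q-\varepsilon a$, $\nu=\mu a-\lambda_*$ and

$$
U(x)=\nu f(x/\nu)+\frac{3hx}{2\nu}.
$$

Since $0\le f''\le h$ and $\mu a+\lambda_*\le3\nu$, Taylor's formula gives $hx+A_aU\le0$ for $x\ge1$. Holding $a$ servers until $x=0$ and applying Lemma 1 yields

$$
v_a(S,Q)\le U(x^+)+C\qquad\text{for all }Q.\tag{19}
$$

Choose $a=\min\{M,\max(W,a_0,\lceil Q/(\varepsilon+\mu\tau)\rceil)\}$. Then $x\le\mu\tau a+\sqrt a+1$, so

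$$
U(x^+)\le\mu af\Big(\frac{x^+}{\mu a}\Big)+C\le F(Q,a)+\frac{h\,((x-\mu\tau a)^+)^2}{2\mu a}+C\le F(Q,a)+C.
$$

The function $w\mapsto Kw+F(Q,w)$ is constant on $[0,Q/(\varepsilon+\mu\tau)]$ and has slope at most $K$. Hence $K(a-W)+F(Q,a)\le F(Q,W)+Ka_0$. The inequality $v_W\le K(a-W)+v_a$ completes the proof. ∎

Let $g(t)=h\int_0^te^{-\alpha\min(s,\tau)}ds$. Then $g=\varphi$ on $[0,\tau]$ and $he^{-\alpha\tau}\le g'\le h$.

**Lemma 3 (Marginal cost of a job).** *There is an integer constant $L\ge d_*+1$ with the following properties.*

- *(i) If $1\le Q\le Q_1$ and $Y=W\ge1$, then $\delta_W\le g((X+L)/(\mu W))$.*
- *(ii) If $Q\le Q_1$, $X>L$ and $H_W=0$, then $W\ge1$ and $\delta_W\ge g((X-L)/(\mu W))$.*
- *(iii) If $Q\ge Q_1$, then $\delta_W\ge\varphi(\tau)$.*
- *(iv) If an optimal action $a<W$ turns off a busy server, meaning that $Q-\varepsilon a\ge1$, then $\delta_a\le0$ and $Q\le L$. Consequently, if $Q>L$ and $Y=W$, then $H_W=0$ unless $W<M$ and $D_W=K$.*

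*Proof.* For $1\le Q\le Q_1$ and $Y=W$, Lemma 2 bounds the arrival and phase-change terms in $H_W$. Hence

$$
\mu W\delta_W+H_W=hX-\alpha F(Q,W)+O(1).\tag{20}
$$

Here $hX-\alpha F$ equals $\mu Wg(X/(\mu W))$ if $W\ge1$, and $he^{-\alpha\tau}X$ if $W=0$. Since $g'\ge he^{-\alpha\tau}$, a large $L$ gives (i) and (ii).

Every action $a$ satisfies $Q_1-\varepsilon a>L+\mu\tau a$. Thus (ii) and (F1) prove (iii) at $Q=Q_1$. For $Q>Q_1$ and $H_a(S,Q)=0$,

$$
0\ge H_a(S,Q)-H_a(S,Q-1)=h+A_a\delta_a.
$$

Since $h>\alpha\varphi(\tau)$, the comparison principle applies to $\delta-\varphi(\tau)$. This proves (iii).

In (iv) we have $D_a=H_a=0$, so $A_{a+1}D_a\ge0$. Equation (10) gives $\mu\delta_a+\varepsilon h\le0$. Then $Q<Q_1$ by (iii), and (20) gives

$$
he^{-\alpha\tau}(Q-\varepsilon a)-C\le\mu a\delta_a\le-\varepsilon ha.
$$

This bounds $Q$ in terms of the constant in (20) alone, and we choose $L$ above that bound as well. The last statement follows from (F1) and (F2). ∎

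Put $B=L+\lceil2\omega e^{\alpha\tau}/h\rceil$, so that $(B-L)g'\ge2\omega$.

**Lemma 4 (Marginal value of a server).** *For $0\le W<M$,*

$$
D_W\ge\Phi\Big(\min\Big\{\tau,\frac{(X-B)^+}{\mu(W+1)}\Big\}\Big).\tag{21}
$$

*If $X\ge B+\mu\tau(W+1)$, then $H_W>0$ and every optimal action exceeds $W$. There is also a constant $W_1$ such that, for $W_1\le W<M$,*

$$
D_W\le\Phi\Big(\frac{X^++B}{\mu W-\lambda_*}\Big).\tag{22}
$$

*In particular, for bounded $X^+$ we have $D_W=O(1/W)$, and $D_W=O(1/W^2)$ if $\varepsilon=0$.*

*Proof.* **Lower bound.** Fix $W$, put $\nu=\mu(W+1)$, and write the right side of (21) as $b=\Phi(s)$. Consider a state with $X>B$ and $H_W=0$. By (10), $A_{W+1}D_W\le-\mu\delta_W-\varepsilon h$.

If $Q\le Q_1$, then (6), Taylor's formula and Lemma 3(ii) give

$$
A_{W+1}b\ge-\mu\varphi(s)-\varepsilon h-\frac{\mu\omega}{2\nu},\qquad \delta_W\ge\varphi(s)+\frac{2\omega}\nu.
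$$

If $Q>Q_1$, then $A_{W+1}b=-\alpha K$ and $\delta_W\ge\varphi(\tau)$. In both cases

$$
A_{W+1}(b-D_W)\ge\eta_0:=\min\{3\mu\omega/(2\nu),\ \Phi'(\tau)\}>0.\tag{23}
$$

Suppose (21) fails. Then $b-D_W-\eta Q$ has a positive maximum for some $\eta>0$ with $\eta\lambda_*<\eta_0$. At that point $X>B$ and $D_W<K$, so $H_W=0$ by Lemma 3(iv). Since $A_{W+1}Q\le\lambda_*$, (23) contradicts the maximum principle.

If $X\ge B+\nu\tau$, then $b=D_W=K$, so $b-D_W$ attains its maximum value 0. By (23), $H_W$ cannot vanish there. Lemma 3(iv) excludes shutdown.

**Upper bound.** Now put $\nu=\mu W-\lambda_*$, take $W_1\ge a_0$, and write the right side of (22) as $b_W=\Phi(s)$. Only finitely many states have $b_W<K$. If (22) fails, choose a state maximizing $D_W-b_W$ over $W\ge W_1$, with $W$ as large as possible. There $s<\tau$, $Q\le Q_1$ and $A_WD_W\le A_Wb_W$.

At $W+1$, shutdown is not optimal because $D_W>0$. Turning on is not optimal either, since $D_{W+1}=K$ and $b_{W+1}\le b_W$ would contradict the choice of $W$. Thus $H_{W+1}=0$.

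If $X\ge1$, Taylor's formula and Lemma 3(i) give

$$
A_Wb_W\le-\mu\varphi(s)-\varepsilon h+\frac{3\mu\omega}{2\nu},\qquad\delta_{W+1}\le\varphi(s)-\frac{2\omega}\nu.
$$

Then (10) gives $H_W<0$, which is impossible. If $X\le0$, (11) gives $c\le A_Wb_W\le C/W$, which is impossible for large $W_1$. ∎

Put $x_0=(1-\varepsilon)L$ and $z_w=v_w(\cdot,\varepsilon w+x_0)$.

**Lemma 5 (Cost after the backlog is cleared).** *For large $w\le M$, $\|z_w\|\le Cw^{-\beta}$ and $\|z_w-z_{w-1}\|\le Cw^{-1-\beta}$. If $\varepsilon=0$, then also $v_w(S,Q)\le C/w$ for $q_S\le Q\le L$.*

*Proof.* Let $\varepsilon=0$. Lemma 4 gives $D_j\le C/j^2$ for $Q\le L$, which bounds $z_w-z_{w-1}$. It also gives

$$
v_w(S,q_S)=\sum_{j=w}^{M-1}D_j(S,q_S)\le C/w.
$$

Lemma 3(i) gives $\delta_w\le C/w$ for $1\le Q\le L$, and the remaining bounds follow.

Let $\varepsilon=1$. Lemmas 3(iv) and 4 give $H_w=0$ at $Q=w$ and $Q=w+1$. By (20), $\delta_w(\cdot,w+1)=O(1/w)$. By (12), $v_w(\cdot,w-1)=z_{w-1}$. The equation $H_w(\cdot,w)=0$ therefore reads

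$$
(\mu w+\alpha-R)z_w=\mu w\,z_{w-1}+O(1/w).\tag{24}
$$

The inverse of the matrix on the left has norm $1/(\mu w+\alpha)$. Hence

$$
\|z_w\|\le\Big(1+\frac{\alpha}{\mu w}\Big)^{-1}\|z_{w-1}\|+Cw^{-2}.
$$

The product of these factors from $j+1$ to $w$ is at most $C(j/w)^\beta$. Since $\sum_jj^{\beta-2}<\infty$ and $z$ is bounded by Lemma 1, iteration gives $\|z_w\|\le Cw^{-\beta}$. Substituting into (24) bounds $z_w-z_{w-1}$. ∎

**Lemma 6 (Expansion near the threshold).** *Let $W<M$ be large and $\bar Q=\lceil(\varepsilon+\mu\tau)(W+1)\rceil+B$. Then (15) holds for $T_W(S)-1\le Q\le\bar Q$.*

*Proof.* Put $\zeta=W^{-1-\beta}$. For $w\in\{W,W+1\}$ write $n=\mu w$, $Q_0=\varepsilon w+x_0$ and $t=(Q-Q_0)/n$. We work on $Q_0\le Q\le\bar Q+2$. There $Q\le Q_1+1$ and $0\le t\le\tau+O(1/W)$.

**Step 1: $P_w$ is bounded and vanishes on all but $O(1)$ of these levels.** Suppose $Q>Q_0$ and $H_w(S,Q)>0$. By Lemma 3(iv), an optimal action $a$ exceeds $w$, so $D_j=K$ for $w\le j<a$. By Theorem 1, this forces $Q\ge\bar Q-C$ and $a\le w+C$.

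The maximum principle gives $A_jD_j\le0$ for these $j$. Equation (10) and Lemma 2 then give $H_j-H_{j+1}\le C$. Since $H_a=0$, we get $H_w\le C$, which proves the claim.

**Step 2: an approximate solution with $w$ fixed.** Define vector functions by $f_1(0)=f_2(0)=0$ and

$$
f_1'=(R-\alpha)f_1+\varphi\boldsymbol\lambda+(\varphi'/2+hx_0)\mathbf 1-hd,
$$

$$
f_2'=(R-\alpha)f_2+\operatorname{diag}(\boldsymbol\lambda)(f_1'+\varphi'\mathbf 1/2)+f_1''/2-\varphi''\mathbf 1/6.
$$

They and their derivatives are bounded on our range of $t$. Set

$$
G_w(\cdot,Q)=nf(t)\mathbf 1+f_1(t)+f_2(t)/n+e^{(R-\alpha)t}z_w.
$$

For $Q>Q_0$, expand $hX-hd_S+A_wG_w$ by Taylor's formula, using $X=nt+x_0$. The terms of order $n$ cancel because $\varphi+\alpha f=ht$. Those of orders $1$ and $1/n$ cancel by the equations for $f_1$ and $f_2$. The last term of $G_w$ contributes $O(\|z_w\|/n)=O(\zeta)$ by Lemma 5.

Therefore $E=G_w-v_w$ satisfies

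$$
A_wE=-H_w+O(\zeta),\qquad E(\cdot,Q_0)=0.\tag{25}
$$

Lemma 2 also gives $\|E\|\le C$.

**Step 3: the error.** Summing (25) over the levels $Q_0<q\le Q$, where $Q\le\bar Q+1$, gives

$$
nE(Q)=P_w(Q)+\operatorname{diag}(\boldsymbol\lambda)\big(E(Q+1)-E(Q_0+1)\big)+\sum_{Q_0<q\le Q}(R-\alpha)E(q)+O(W\zeta).
$$

Let $y=E-P_w/n$ and $\bar y_j=\max_{Q_0\le Q\le j}\|y(Q)\|$. By Step 1, for $Q\le j\le\bar Q+1$,

$$
\|y(Q)\|\le C\Big(\zeta+\frac{\bar y_{j+1}}W\Big)+\frac CW\sum_{Q_0<q<Q}\|y(q)\|.
$$

The sum has $O(W)$ terms, so the discrete Gronwall inequality gives $\bar y_j\le C(\zeta+\bar y_{j+1}/W)$. Applying this twice, starting from $\bar y_{\bar Q+2}\le C$, yields

$$
v_w=G_w-\frac{P_w}{\mu w}+O(\zeta)\qquad(Q_0\le Q\le\bar Q).\tag{26}
$$

**Step 4: the difference in $w$.** Fix $Q$ in the range of the lemma. By Lemma 5, the terms involving $z_W$ and $z_{W+1}$ contribute $O(\zeta)$ to $G_W-G_{W+1}$.

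The other terms form a smooth function of real $w$, with $dt/dw=-(\varepsilon+\mu t)/n$ and third derivative $O(W^{-2})$. The midpoint rule gives

$$
G_W-G_{W+1}=\Phi(t)\mathbf 1+\frac{\varepsilon+\mu t}{n}f_1'(t)+O(\zeta),
$$

where $n$ and $t$ are now evaluated at $w=W+\frac12$. By Theorem 1, $t=\tau+O(1/W)$.

Put $p=f_1'/\varphi'$. Differentiating the equation for $f_1$ gives

$$
p'=Rp+\boldsymbol\lambda-\frac\alpha2\mathbf 1,\qquad p(0)=\Big(x_0+\frac12\Big)\mathbf 1-d.
$$

Hence $p_S(\tau)=x_0+(1-\alpha\tau)/2+\Lambda_S-(e^{R\tau}d)_S$. Since $\Phi(\tau)=K$ and $\Phi'=(\varepsilon+\mu t)\varphi'$, in phase $S$ we obtain

$$
G_W-G_{W+1}=K+\frac{\Phi'(\tau)}n\big(n(t-\tau)+p_S(\tau)\big)+O(\zeta)=K+\frac{\Phi'(\tau)}n\big(Q-\theta_W(S)\big)+O(\zeta).
$$

The quantities $Q-\theta_W(S)$, $P_W$ and $P_{W+1}$ are bounded. Combining this expansion with (26) and multiplying by $\mu W$ proves (15). ∎
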